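# Invariance Principle Meets Residual Bottleneck: Out-of-Distribution Generalization under Arbitrary Non-Linear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant risk minimization (IRM) and its information bottleneck variant (IB-IRM) have out-of-distribution (OOD) guarantees when inputs are linear mixtures of invariant and spurious features. Can invariance still work if the mixing is an arbitrary injective map and the two kinds of features are dependent? How many environments does it take? We show that IRM and IB-IRM can need exponentially many, even with one binary spurious feature, and that the remedy is to place the bottleneck on what the representation *discards*. With this *residual bottleneck*, $(M+1)(d+2)$ generic environments from an analytic family identify the causal predictor on the training support. Here $d$ is the latent dimension and $M$ is the rank of the label's influence on the spurious features. Neither the mixing nor the encoder needs any regularity beyond measurability. For random environments, the training objective also bounds the distance to the causal predictor. Finally, we give a family with $m$ invariant bits on which every algorithm needs $\Omega(Mm/\log(M+1))$ environments and ours needs $O(M(m+\log M))$.

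## 1 Introduction

A classifier that uses the background of an image can break when the background changes. The invariance principle (Peters et al., 2016; Arjovsky et al., 2019) proposes to prevent this by retaining only features whose relation to the label is the same in every training environment. For linear regression, Arjovsky et al. proved that a number of environments linear in the dimension suffices, under a general position condition. They left open how to formulate a non-linear version of the condition and prove that it holds almost everywhere.

Ahuja et al. (2021) turned to linear classification and showed that invariance benefits from an information bottleneck. For non-linear mixing, they observed that available methods must first invert the mixing, which takes strong assumptions on how the latent features depend on one another. They asked for a solution under minimal assumptions.

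**Our contributions.** We address both questions for binary classification under arbitrary injective mixing.

- We show that IRM and IB-IRM can fail with exponentially many environments. A compressed representation can pool unrelated inputs until their shifts cancel.
- We introduce the residual bottleneck, which forbids such pooling, and a non-linear general position condition under which it recovers the causal predictor.
- We prove that this condition holds with a number of environments linear in the latent dimension. Its exact form holds almost everywhere in analytic families, and its stable form holds with high probability for diverse random environments.
- We prove a lower bound for all algorithms. It matches the stable upper bound up to a factor $O(\log(M+1))$ when $\log M=O(m)$.

We do not assume that invariant and spurious features are independent given the label, and the law of the invariant features may shift. Table 1 lists the results.

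| Setting | Method | Number of environments |
|---|---|---|
| $m$ invariant features, one binary color | ERM, IRM, IB-IRM | fail up to $c_02^m$ [Thm 1] |
| same | RB-IRM | 4 (exact), $O(m)$ (stable) [Thm 4, Cor 1] |
| leakage rank $M$, latent dimension $d$ | RB-IRM | $(M+1)(d+2)$ [Thm 4] |
| $M$-parameter exponential family | log-linear RB-IRM | $(M+2)(d+M+2)$ [Thm 5] |
| hard family: $m$ bits, leakage rank $M$ | any algorithm | $\Omega(Mm/\log(M+1))$ [Thm 2] |
| same | RB-IRM | $O(M(m+\log M))$ [Cor 1] |

*Table 1: Results under arbitrary injective mixing. ERM is empirical risk minimization, and RB-IRM is IRM with a residual bottleneck. Stable bounds are given for constant accuracy.*

## 2 Non-linear OOD generalization and invariance: background & failures

**Background.** All spaces are standard Borel and all maps are Borel. The training set $\mathcal E_{tr}$ consists of $n$ environments.

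**Assumption 1. Non-linear classification structural equation model.** In every environment $e$, the law of $Z^e_{\sf inv}$ is arbitrary, and
$$Y^e\sim\mathsf{Bernoulli}\big(f(Z^e_{\sf inv})\big),\qquad Z^e_{\sf spu}\sim g_e(\cdot\mid Z^e_{\sf inv},Y^e),\qquad X^e\leftarrow S(Z^e_{\sf inv},Z^e_{\sf spu}).$$
The function $f$ and the injective map $S$ are unknown and do not depend on $e$.

Write $v=(z,s)$ for a latent point. Since $S$ is injective, we identify functions of $x$ with functions of $v$. In particular, we regard $f$ as a function of the input and call it the *causal predictor*.

Put $f_1=f$ and $f_0=1-f$. Relative to a dominating probability measure $\mu$ on the latent space, environment $e$ has density
$$f_y(z)\,h_e(v,y),\qquad h_e(v,y)=\rho_e(z)\,g_e(s\mid z,y).$$
Here $\rho_e$ is a density with respect to $\mu(dz)$, and $g_e$ is a density with respect to $\mu(ds\mid z)$.

Let $E$ be uniform on $\mathcal E_{tr}$ and let $\mathbb P$ be the pooled law of $(X,Y,E)$. Let $R^e$ be the risk in $e$, and $R$ its average over $\mathcal E_{tr}$. The loss is the square loss unless stated otherwise. The OOD problem is
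$$\min_{\hat f}\ \sup_{e\in\mathcal E_{all}}R^e(\hat f).\tag{1}$$
The set $\mathcal E_{all}$ contains every environment satisfying Assumption 1 whose input law is absolutely continuous with respect to the pooled one. Some overlap is unavoidable here, because $S$ can be rearranged outside the training support without changing the data.

The predictor $f$ solves (1). Indeed, given any $e\in\mathcal E_{all}$, redraw its labels as $\mathsf{Bernoulli}(f(z))$ conditionally on $v$. The new environment is in $\mathcal E_{all}$, and there $f$ is Bayes optimal and has the same risk as in $e$. The same argument applies to the 0-1 loss after thresholding $f$ at $1/2$.

**Invariant predictors.** IRM minimizes $R(w\circ\Phi)$ over representations $\Phi$ and heads $w$, subject to $w$ being optimal on top of $\Phi$ in every training environment. IB-IRM keeps this constraint, requires $R(w\circ\Phi)\le r^{\sf th}$, and minimizes the average entropy of the prediction or of the representation.

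**Understanding the failures: color biases that depend on the object.** Consider the following version of colored MNIST. Let $O(z)$ be the orthant containing $z$, and let $Z^e_{\sf spu}$ be a binary color:
$$\begin{gathered}Z^e_{\sf inv}\sim\mathsf{Unif}[-1,1]^m,\qquad f(z)=\tfrac14+\tfrac12\mathbf 1\{z_1\ge0\},\\ \Pr(Z^e_{\sf spu}=y\mid z,Y^e=y)=\theta_e(O(z),y).\end{gathered}\tag{2}$$
The numbers $\theta_e(O,y)$ are independent and uniform on $[0.8,0.9]$. Color therefore beats shape in every training environment, by an amount that varies with the shape. The causal classifier has error $1/4$ in every environment.

**Theorem 1. Insufficiency of IRM and IB-IRM.** *There is a constant $c_0>0$ such that, if $n\le c_02^m$, the following holds in example (2) with probability at least $1-2e^{-c_02^m}$. Take any solution of ERM, IRM or IB-IRM with 0-1 loss and any threshold $r^{\sf th}$. Its error exceeds $0.26$ when color is an independent fair coin, and it equals $3/4$ in some $e\in\mathcal E_{all}$.*

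**Significance of Theorem 1.** The environments have the same support and bounded density ratios, and optimization is exact. The proof constructs a one-bit representation that reads the color and yet has the same joint law with the label in all training environments. It does so by pooling many orthants whose shifts cancel. The information bottleneck prefers this representation to the causal one. All proofs are in the Appendix.

## 3 OOD generalization theory for non-linear classification tasks

We first introduce the parameter that governs the difficulty of the problem.

**Assumption 2. Leakage rank at most $M$.** There are functions $\beta_{e,j}$ and $\psi_j$ such that, for all $e\in\mathcal E_{tr}$ and $\mu$-almost all $(z,s)$,
$$g_e(s\mid z,1)-g_e(s\mid z,0)=\sum_{j=1}^M\beta_{e,j}(z)\,\psi_j(z,s).$$

The assumption applies to each $z$ separately, so it does not restrict the dependence on $z$. The case $M=0$ is the fully informative setting of Ahuja et al. (2021). An attribute with $L$ values, such as a color or a background class, always has $M\le L-1$. Features that the label does not influence can be counted as part of $Z_{\sf inv}$ and add nothing to $M$.

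**Theorem 2. Impossibility of OOD generalization from few environments.** *For all $m,M\ge1$ there is a distribution over environments with $Z_{\sf inv}\in\{0,1\}^m$, $Z_{\sf spu}\in\{0,\dots,M\}$ and $f\in\{1/4,3/4\}$, together with a test environment $e^*$, having the following properties. The input density of $e^*$ is at most 8 times that of any training environment. If*
$$n\le\frac{Mm}{4\log_2(M+1)},$$
*then for every randomized algorithm that receives $n$ independently drawn training distributions exactly, there is a bijection $S$ for which its expected 0-1 error in $e^*$ is at least $\frac12-\sqrt m\,2^{-m/4}$.*

**Significance of Theorem 2.** Below this threshold, no method does noticeably better than chance for large $m$. The cost is essentially the product of the leakage rank and the number of invariant bits. In particular, no finite number of environments suffices if the spurious mechanism is unrestricted.

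**Non-linear general position.** For an environment $e$ and $a\in\{0,1\}$, define the *decoupled environment* $e^a$ by
$$h_{e^a}(v,y)=h_e(v,a).$$
It generates the spurious features as though the label were $a$. Decoupled environments appear only in the analysis and are never observed.

A *$k$-point functional* has the form
$$\xi(e)=\sum_{j=1}^k\sum_{y=0}^1\gamma_{j,y}\,h_e(v_j,y).$$
We write
$$|\xi|=\sum_{j,y}|\gamma_{j,y}|,\qquad \|\xi\|_{tr}=\frac1n\sum_{e\in\mathcal E_{tr}}|\xi(e)|,\qquad \|\xi\|_\circ=\frac1n\sum_{e\in\mathcal E_{tr}}\max_a|\xi(e^a)|.$$

**Definition 1.** The set $\mathcal E_{tr}$ is in *general position of order $k$* if $\|\xi\|_{tr}=0$ implies $\|\xi\|_\circ=0$ for all $k$-point functionals. It is in *$(\Lambda,\eta)$-stable general position of order $k$* if all of them satisfy
$$\|\xi\|_\circ\le\Lambda\|\xi\|_{tr}+\eta|\xi|.$$

The definition concerns only $k$ latent points at a time. It involves neither $S$, nor $f$, nor a class of encoders. Either of the next two assumptions is enough to establish a form of it.

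**Assumption 3. Analytic family.** Environments are indexed by $\theta$ in a connected open set $\Theta\subseteq\mathbb R^p$, and the family contains the decoupled versions of its members. Moreover, $h_\theta(v,y)=H_y(\theta,\chi(v))$, where $\chi$ maps into a countable disjoint union of smooth manifolds of dimension at most $d$. Each $H_y$ is $C^\infty$ and is real-analytic in $\theta$.

For instance, let $z\in\mathbb R^d$, and let $g_\theta(\cdot\mid z,y)$ be the softmax output of a tanh network of any size, with one weight vector per label. The density $\rho_\theta$ may vary with separate parameters. Example (2) satisfies the assumption with $d=0$ and $\chi(v)=(O(z),s)$.

**Assumption 4. Diverse random environments.** Training environments are i.i.d. from a law $\Pi$ on a family with $h_e\le H$, where $H\ge1$. There are $\tau,\delta\in(0,1]$ such that every $k$-point functional satisfies
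$$\Pi\big(|\xi(e)|\ge\tau D(\xi)\big)\ge\delta,\qquad D(\xi)=\inf\Big\{D>0:\ \mathbb E_\Pi\exp\big(\max_a|\xi(e^a)|/D\big)\le2\Big\}.$$

In words, an effect that is visible after decoupling must be visible at relative scale $\tau$ in a $\delta$ fraction of the environments.

Let $\mathcal N(\epsilon)$ be the covering number of the latent space in the pseudometric $\sup_{e,y}|h_e(v,y)-h_e(v',y)|$. For uniformly Lipschitz densities on a $d$-dimensional cube, $\log\mathcal N(\epsilon)=O(d\log(1/\epsilon))$.

**Theorem 3. Few environments give general position.**

- ***Generic environments.*** *Under Assumption 3, if $n\ge k(d+2)$, then Lebesgue-almost every $(\theta_1,\dots,\theta_n)$ is in general position of order $k$.*
- ***Random environments.*** *Under Assumption 4, let $\eta,\alpha\in(0,1)$, $\Lambda=4/(\tau\delta)$ and $\epsilon=\eta/(4\Lambda)$. If*
$$n\ge\frac8\delta\Big(k\log\mathcal N(\epsilon)+2k\log\frac{3H}\epsilon+\log\frac2\alpha\Big),$$
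*then $(\Lambda,\eta)$-stable general position of order $k$ holds with probability at least $1-\alpha$.*

## 4 Residual bottleneck meets invariance principle

**Why a bottleneck on what is discarded?** Invariance imposes $n$ equations on each fiber $\{\Phi=t\}$, one per environment. A large and varied fiber has enough freedom to satisfy them by accident. A fiber with $k$ points is described by about $kd$ numbers, however complicated $\Phi$ is. So it is enough to control the complexity of individual fibers, and the complexity of the encoder can be left unrestricted.

**Why a rank constraint?** Counting the points in a fiber would be too restrictive for continuous spurious features. We instead count the directions in which they affect prediction. Let $\hat f=w\circ\Phi$ take values in $[0,1]$, and let $\mathbf 1_E\in\mathbb R^n$ be the one-hot code of the environment. Define the *residual*
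$$r(x)=\mathbb E\big[(Y-\hat f(X))\,\mathbf 1_E\mid X=x\big]\in\mathbb R^n.$$
It records what the input reveals about the label, in each environment, beyond the prediction. The IRM constraint for the square loss is exactly $\mathbb E[r(X)\mid\Phi(X)]=0$. We also require the residual to pass through a linear layer of width $M$:
$$\min_{\Phi,w,B,c}R(w\circ\Phi)\quad\text{s.t.}\quad\mathbb E[r(X)\mid\Phi(X)]=0,\qquad r(X)=B(\Phi(X))\,c(X).\tag{3}$$
Here $B(t)\in\mathbb R^{n\times M}$, $c(x)\in\mathbb R^M$, and all four maps are otherwise unrestricted. We call (3) *RB-IRM*. It depends only on the observed law $\mathbb P$.

**Theorem 4. Sufficiency of RB-IRM.** *Suppose Assumptions 1 and 2 hold and $\mathcal E_{tr}$ is in general position of order $M+1$. Then the causal pair $(\Phi,w)=(Z_{\sf inv},f)$ solves (3). Every solution satisfies $w\circ\Phi=f$ $\mathbb P$-almost surely, and hence solves (1). Under Assumption 3, general position holds for almost every choice of*
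$$n\ge(M+1)(d+2)$$
*environments, with one exceptional null set for all $S$ and $f$.*

**Significance of Theorem 4.** For a binary spurious attribute, $2d+4$ environments suffice. This is the same order as in the linear theory, although the mixing is now arbitrary. The training parameters may be drawn from a small region in which the spurious correlation is always strong. Any upper bound on the leakage rank can be used as $M$. In example (2), four environments suffice, whereas IRM and IB-IRM fail with $c_02^m$.

**Gaussian and other exponential families.** Gaussian spurious features generally have unbounded leakage rank, and $o$ binary attributes can have rank $2^o-1$. Such cases can be handled by imposing the bottleneck on log-densities.

Fix a probability measure $\nu$ on $\mathbb R^M$ that is not concentrated on an affine hyperplane. Assume $A(\phi)=\log\int e^{\phi\cdot c}\nu(dc)$ is finite everywhere, and let $G_\phi=e^{\phi\cdot c-A(\phi)}\nu$. Call $(\Phi,w)$ *$\nu$-feasible* if $\mathbb E[r(X)\mid\Phi(X)]=0$ and some map $c$ into $\mathbb R^M$ satisfies:

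1. $(Y,E)\perp X\mid(\Phi(X),c(X))$.
2. Given $\Phi(X)=t$, $Y=y$ and $E=e$, the law of $c(X)$ is $G_{\phi_{e,y}(t)}$ for some $\phi_{e,y}(t)$.

**Theorem 5. Sufficiency of log-linear RB-IRM.** *Suppose Assumptions 1 and 3 hold, with $H_y>0$ and $0<f<1$. For almost every choice of $n\ge(M+2)(d+M+2)$ environments, the following holds. If the causal pair is $\nu$-feasible, then every minimizer of $R$ among $\nu$-feasible pairs satisfies $w\circ\Phi=f$ almost surely.*

This covers $Z_{\sf spu}\sim\mathsf{Normal}(\phi_e(Z_{\sf inv},Y),I_o)$ with $M=o$. It also covers $o$ binary attributes that are independent given $(Z_{\sf inv},Y)$, again with $M=o$. The number of parameters in the function $\phi_e$ does not enter the bound.

### 4.1 Proposed approach

Exact constraints cannot be checked from finite data. We therefore turn them into penalties:
$$\mathsf{Inv}=\mathbb E\big\|\mathbb E[r(X)\mid\Phi(X)]\big\|_1,\qquad\mathsf{Res}_M=\inf_{B,c}\mathbb E\big\|r(X)-B(\Phi(X))c(X)\big\|_1,$$
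$$J(\Phi,w)=R(w\circ\Phi)+\lambda\,(\mathsf{Inv}+\mathsf{Res}_M).\tag{4}$$
Let $\varepsilon_M$ be the value of $\mathsf{Res}_M$ at the causal pair. It is zero under Assumption 2, which the next theorem does not require.

**Theorem 6. The training objective controls the OOD error.** *Suppose Assumption 1 holds and $\mathcal E_{tr}$ is in $(\Lambda,\eta)$-stable general position of order $M+1$. Let $\lambda\ge\max(\Lambda,1)$. Then every pair $(\Phi,w)$ satisfies*
$$\mathbb E(w\circ\Phi-f)^2\le2\big(J(\Phi,w)-R(f)\big)+\eta.\tag{5}$$
*Let $\hat J$ be (4) computed from an estimate within total variation distance $\varepsilon$ of $\mathbb P$. Every pair whose value of $\hat J$ is at most that of the causal pair satisfies*
$$\mathbb E(w\circ\Phi-f)^2\le2\lambda\varepsilon_M+20\lambda\varepsilon+\eta.\tag{6}$$

**Significance of Theorem 6.** The guarantee tolerates optimization error, sampling error and approximate rank. If a test environment has input density at most $\kappa$ times the pooled one, then the risk there exceeds that of $f$ by at most $2(\kappa\,\mathbb E(\hat f-f)^2)^{1/2}$. This holds however the spurious features relate to the label in that environment.

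The term $\varepsilon$ is an ordinary in-distribution error. If the input law is known, it is the error in estimating the law of $(Y,E)$ given $X$. If $\mathbb P$ lies in a known finite class $\mathcal P$, then $O(\varepsilon^{-2}\log|\mathcal P|)$ samples suffice (Devroye and Lugosi, 2001).

**Corollary 1.** *Let $\eta\in(0,1)$. With probability at least $0.99$, every minimizer of (4) has $\mathbb E(w\circ\Phi-f)^2\le\eta$ in each of the following cases.*

- *Example (2), with $M=1$, a suitable constant $\lambda$, and $n=O(m+\log(1/\eta))$.*
- *The family of Theorem 2, with a suitable $\lambda=O(M)$ and $n=O(M(m+\log(M/\eta)))$.*

Thus the exponential advantage over IRM and IB-IRM does not rely on infinite precision.

## 5 Extensions, limitations, and future work

**Extension to unbounded rank.** Theorem 6 needs only approximate low rank. Appendix A.6 applies it to non-parametric random mechanisms that are analytic in a fixed number $o$ of continuous spurious features. There, $O(d\log^{o+1}(1/\eta))$ environments give squared error $O(\eta)$.

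**On support overlap.** Our guarantees concern the training support, as they must for arbitrary mixing. They do not replace the linear result of Ahuja et al. (2021), which extrapolates to unseen values of the spurious features.

**On optimization and sharpness.** We give no efficient algorithm for (4) and report no experiments. Theorem 5 is an exact statement that needs the family $\nu$ to be known. Theorem 2 uses discretely distributed environments, so it matches the stable bound. We do not claim that the generic counts in Theorems 4 and 5 are optimal.

## 6 Conclusion

Under arbitrary non-linear mixing, a compressed representation can look invariant across exponentially many environments while relying on spurious features. Limiting what the representation discards prevents this. With that constraint, invariance recovers the causal predictor from a number of environments of the order of the leakage rank times the latent dimension. For stable recovery, this product is necessary up to a logarithm.

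## A Appendix

**Organization.** Sections A.1–A.3 prove Theorems 1–3. Section A.4 proves Theorems 4 and 6, and Section A.5 proves Theorem 5. Section A.6 proves Corollary 1 and treats unbounded rank. Section A.7 discusses related works. Logarithms are natural unless marked, and $\mathsf H$ denotes entropy.

### A.1 Proof of Theorem 1: insufficiency of IRM and IB-IRM

Let $N=2^m$, and write $\operatorname{avg}$ for the average over orthants. For each orthant $O$, define $b_O\in\mathbb R^{2n}$ by
$$b_O(e,y)=f_y(O)\,(\theta_e(O,y)-0.85).$$
These vectors are independent and symmetric. They are identically distributed within each of the two halves determined by the sign of $z_1$.

**Lemma 1.** *With the probability stated in Theorem 1, there is $D\in[0,1]^N$ with $\sum_OD_Ob_O=0$ and $\operatorname{avg}D_O\ge0.99$.*

**Proof.** By linear programming duality, the largest feasible value of $\operatorname{avg}D_O$ is
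$$\min_{\zeta\in\mathbb R^{2n}}\operatorname{avg}\,(1-\zeta\cdot b_O)_+.$$
We have $(1-x)_+\ge\int_{-1}^1\mathbf 1\{x\le u\}\,du$. For symmetric random $x$, the right side has expectation at least 1, since $\Pr(x\le u)+\Pr(x\le-u)\ge1$.

Halfspaces in $\mathbb R^{2n}$ have VC dimension $2n+1$. On each half of the orthants, the expected uniform deviation of their empirical probabilities is therefore $O(\sqrt{n/N})$ (Devroye and Lugosi, 2001). For small $c_0$, McDiarmid's inequality makes both deviations at most $0.005$ with probability at least $1-2e^{-c_0N}$. Integrating over $u$ proves the lemma. ∎

Choose a set $Q$ occupying a fraction $0.9D_O$ of each orthant, and put $\Phi_0=\mathbf 1\{z\in Q,\ s=1\}$. By Lemma 1, every training environment has
$$\Pr\nolimits_e(\Phi_0=1,Y=1)=0.765\operatorname{avg}(Df_1),\qquad\Pr\nolimits_e(\Phi_0=1,Y=0)=0.135\operatorname{avg}(Df_0).$$
Both averages lie in $[0.49,0.5]$, and $\Pr_e(Y=1)=1/2$. So the law of $(\Phi_0,Y)$ does not depend on $e$, and $\Pr_e(\Phi_0=1)\le0.45$. Predicting $\Phi_0$ has error at most
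$$0.5-0.765\cdot0.49+0.135\cdot0.5<0.2.$$
The identity head is thus optimal in every training environment.

We claim that any solution disagrees with the causal classifier with probability at least $0.05$ in some training environment.

- For ERM, IRM, and IB-IRM with $r^{\sf th}<0.2$, the solution has average error below $0.2$. The causal error is $0.25$, so the claim follows.
- For IB-IRM with $r^{\sf th}\ge0.2$, the representation $\Phi_0$ is feasible. In some environment, the solution's prediction therefore has entropy at most that of $\mathsf{Bernoulli}(0.45)$. Its mean there differs from $1/2$ by at least $0.05$, while the causal classifier has mean $1/2$.

Let $\mu$ be the input law with an independent fair color. Training input densities relative to $\mu$ lie in $(0,2]$, so the disagreement set has $\mu$-measure at least $0.025$. The error with fair color is then at least $\frac14+\frac12\cdot0.025>0.26$. Conditioning that environment on the disagreement set gives a member of $\mathcal E_{all}$ with error $3/4$. ∎

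**Remark on the square loss.** Predicting $0.2+0.6\Phi_0$ has square risk at most $0.16$, which is below $R(f)=3/16$. Also, $\Phi_0$ has less entropy than $f(Z_{\sf inv})$. Hence the square-loss versions of these methods do not return $f$ either.

### A.2 Proof of Theorem 2: impossibility from few environments

**The family.** Let $N=2^m$, let $z$ be uniform on $\{0,1\}^m$, and let $f(z)=\frac14+\frac12z_1$. Draw independent fair bits $\sigma_e(z,s,y)$ for $1\le s\le M$, and set
$$\Pr\nolimits_e(z,s,y)=\frac{1+\sigma_e(z,s,y)}{16MN},\qquad\Pr\nolimits_e(z,0,y)=\frac{f_y(z)}N-\sum_{s=1}^M\Pr\nolimits_e(z,s,y).$$
The sum is at most $1/(8N)$, so all these probabilities are positive.

In $e^*$, let $z$ be uniform, and let $s$ be uniform on $\{1,\dots,M\}$ independently of $(z,Y)$. Each such input has training probability at least $1/(8MN)$, which gives the density bound.

We choose the mixing at random: $S(z,s)=(\pi_s(z),s)$, where $\pi_0$ is the identity and $\pi_1,\dots,\pi_M$ are independent uniform permutations. For $s\ge1$, let
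$$W_{s,x}=\big(\sigma_e(\pi_s^{-1}x,s,y)\big)_{e,y}\in\{0,1\}^{2n},\qquad T_z=\sum_{s=1}^MW_{s,\pi_s(z)}.$$
The training distributions are functions of $(W,T)$. The array $W$ consists of independent fair bits and is independent of the permutations. The causal label of the input $(x,s)$ is the first bit $b_{s,x}$ of $\pi_s^{-1}x$.

**Lemma 2.** *Let $J_1,\dots,J_M$ be independent of each other and of $W$, each uniform on a set of size $\ell$. Let $T=\sum_sW_{s,J_s}$ and $G=(M+1)^{2n/M}$. Then $I(T;W)\le MG/\ell$.*

**Proof.** Form $T'$ from the same $W$ and fresh indices. By Jensen's inequality,
$$I(T;W)\le\log\sum_a\frac{\Pr(T=T'=a)}{\Pr(T=a)}.$$
Condition on the two index vectors, and suppose they agree in $j$ places. This does not change the law of $T$. The $2n$ coordinates are then independent, so the sum becomes $t_j^{2n}$. Here $t_j=\sum_a\Pr(U'=a\mid U=a)$, where $U,U'$ are sums of $M$ fair bits with $j$ bits in common.

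The number $t_j$ is the trace of the operator $\varphi\mapsto\mathbb E[\varphi(U')\mid U]$. Write the bits as signs. Their elementary symmetric polynomials of degrees $i=0,\dots,M$ form an orthogonal basis for the functions of $U$. The $i$th has squared norm $\binom Mi$, and its inner product with the corresponding function of $U'$ is $\binom ji$. Hence
$$t_j=\sum_{i=0}^j\frac{\binom ji}{\binom Mi}=\frac{\sum_{i=0}^j\binom{M-i}{j-i}}{\binom Mj}=\frac{\binom{M+1}j}{\binom Mj}=\frac{M+1}{M+1-j}.$$
Since $\log t_j$ is convex in $j$, we get $t_j\le(M+1)^{j/M}$. Finally, $j\sim\mathsf{Binomial}(M,1/\ell)$, so
$$I(T;W)\le\log\mathbb E\,G^j=M\log\Big(1+\frac{G-1}\ell\Big)\le\frac{MG}\ell.\qquad∎$$

Order the values of $z$, and let $\mathcal F_z$ record $\pi_s(z')$ for all $s$ and all $z'<z$. The earlier sums $T_{z'}$ are functions of $(W,\mathcal F_z)$. Also, $T_z$ is independent of $(b,\mathcal F_z)$. By the chain rule,
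$$\begin{aligned}I(b;W,T)&=\mathsf H(T\mid W)-\mathsf H(T\mid W,b)\\&\le\sum_z\big[\mathsf H(T_z)-\mathsf H(T_z\mid W,b,\mathcal F_z)\big]=\sum_zI(T_z;W\mid b,\mathcal F_z).\end{aligned}$$

Given $(b,\mathcal F_z)$, the indices $\pi_s(z)$ are independent and uniform on sets of size $\ell_z$, the number of $z'\ge z$ with the same first bit as $z$. Each size in $\{1,\dots,N/2\}$ occurs twice. The hypothesis on $n$ gives $G\le\sqrt N$, so Lemma 2 yields
$$I(b;W,T)\le2M\sqrt N\sum_{\ell\le N/2}\frac1\ell\le2Mm\sqrt N.$$

Let $\bar p$ be the expected fraction of the bits $b_{s,x}$ that the algorithm gets wrong. Fano's inequality for each bit and concavity give $\mathsf H(b\mid W,T)\le MN\,\mathsf H(\bar p)$, where $\mathsf H(\bar p)$ is the binary entropy. On the other hand,
$$\mathsf H(b)=M\log\binom N{N/2}\ge M\big(N\log2-\log(N+1)\big).$$
By Pinsker's inequality,
$$2(\bar p-\tfrac12)^2\le\log2-\mathsf H(\bar p)\le3m/\sqrt N.$$
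The expected test error is $\frac14+\frac{\bar p}2\ge\frac12-\sqrt m\,2^{-m/4}$. This is an average over $S$, so some fixed $S$ satisfies the bound. ∎

### A.3 Proof of Theorem 3: general position

The next lemma is a form of the finite witness principle of Sontag (2002) and Amir et al. (2023). We include its proof.

**Lemma 3.** *Let $\mathcal M$ be a countable disjoint union of smooth manifolds of dimension less than $n$. Let $F:\Theta\times\mathcal M\to\mathbb R$ be $C^\infty$ and real-analytic in $\theta$. For almost every $(\theta_1,\dots,\theta_n)$, each $\zeta$ with $F(\theta_i,\zeta)=0$ for all $i$ satisfies $F(\cdot,\zeta)\equiv0$.*

**Proof.** If $F(\cdot,\zeta)\not\equiv0$, it vanishes to finite order at each $\theta_i$, since $\Theta$ is connected. So there are multi-indices $\alpha_i$ with
$$\partial_\theta^{\alpha_i}F(\theta_i,\zeta)=0,\qquad\nabla_\theta\partial_\theta^{\alpha_i}F(\theta_i,\zeta)\ne0.$$
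Fix the multi-indices and a component of $\mathcal M$. The $n$ equations have independent differentials, because the $i$th involves only $\theta_i$ among the environment parameters. They therefore define a submanifold of $\Theta^n\times\mathcal M$ of dimension less than $np$. Its projection to $\Theta^n$ is null. There are countably many such submanifolds. ∎

**Generic environments.** Up to scale, a nonzero $k$-point functional is specified by $\chi(v_1),\dots,\chi(v_k)$ and a unit vector in $\mathbb R^{2k}$. This takes at most $k(d+2)-1<n$ parameters. By Lemma 3, a functional that vanishes on $\mathcal E_{tr}$ vanishes on the whole family, which includes the decoupled environments.

**Random environments.** Take an $\epsilon$-net of the latent space and an $(\epsilon/H)$-net of the unit $\ell_1$ ball of $\mathbb R^{2k}$. Together they give at most $\mathcal N(\epsilon)^k(3H/\epsilon)^{2k}$ functionals $\xi'$. Every $\xi$ with $|\xi|\le1$ is within $2\epsilon$ of one of them, uniformly over the family and its decoupled versions.

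Fix $\xi'$. By Chernoff's bound, except with probability $e^{-\delta n/8}$, at least $\delta n/2$ training environments have $|\xi'(e)|\ge\tau D(\xi')$. In that case $\|\xi'\|_{tr}\ge\tau\delta D(\xi')/2$. By the exponential Markov inequality, $\|\xi'\|_\circ\le2D(\xi')$ except with probability $(2e^{-2})^n\le e^{-n}$.

A union bound shows that, with probability at least $1-\alpha$, every $\xi'$ satisfies $\|\xi'\|_\circ\le\Lambda\|\xi'\|_{tr}$. Then, for $|\xi|\le1$,
$$\|\xi\|_\circ\le\Lambda\|\xi\|_{tr}+2\epsilon(\Lambda+1)\le\Lambda\|\xi\|_{tr}+\eta.$$
Scaling gives the claim for all $\xi$. ∎

### A.4 Proof of Theorems 4 and 6: sufficiency and stability of RB-IRM

We use Richter's theorem (Richter, 1957; see also Bayer and Teichmann, 2006). It states that the integral of an integrable function with values in a $k$-dimensional vector space is a non-negative combination of at most $k$ of its values. The points may be chosen in any given set of full measure.

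**Notation.** Fix $(\Phi,w)$ and write $\hat f=w\circ\Phi$. For each latent point $v$, define the one-point functional
$$\xi_v(e)=\sum_y(y-\hat f(v))f_y(z)h_e(v,y).$$
It satisfies $|\xi_v|\le1$. Put
$$u(v)=\tfrac1n\big(\xi_v(e)\big)_{e\in\mathcal E_{tr}},\qquad u^\circ(v)=\tfrac1n\big(\xi_v(e^a)\big)_{e\in\mathcal E_{tr},\,a\in\{0,1\}},$$
and equip $\mathbb R^{n\times2}$ with the norm $\|b\|_*=\sum_e\max_a|b_{e,a}|$.

Let $\bar\rho$ be the pooled input density relative to $\mu$. Then $u=\bar\rho\,r$, with both sides zero where $\bar\rho=0$. Disintegrate $\mu$ into probability measures $\mu_t$ on the fibers $\{\Phi=t\}$. Write $\langle\cdot\rangle_t$ for integration against $\mu_t$, and $\mu_\Phi$ for the law of $\Phi$ under $\mu$. Then
$$\mathsf{Inv}=\int\|\langle u\rangle_t\|_1\,\mu_\Phi(dt).$$
Its unobserved counterpart for the decoupled environments is
$$\mathsf{Inv}^\circ=\int\|\langle u^\circ\rangle_t\|_*\,\mu_\Phi(dt).$$

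**Lemma 4. Invariance transfers to decoupled environments.** *Under $(\Lambda,\eta)$-stable general position of order $M+1$,*
$$\mathsf{Inv}^\circ\le\Lambda\,\mathsf{Inv}+2\Lambda\,\mathsf{Res}_M+\eta.$$
*Under general position of order $M+1$, every pair feasible for (3) has $\mathsf{Inv}^\circ=0$.*

**Proof.** Fix $B,c$ with $\mathbb E\|r-B(\Phi)c\|_1<\infty$, and let $\tilde u=\bar\rho\,B(\Phi)c$. This expectation equals $\int\|u-\tilde u\|_1d\mu$. For almost every $t$, the functions $u,\tilde u,u^\circ$ are $\mu_t$-integrable. Fix such a $t$.

Choose a linear functional $L$ of dual norm at most one with $L\langle u^\circ\rangle_t=\|\langle u^\circ\rangle_t\|_*$. Define
$$\varphi(v)=Lu^\circ(v)-\Lambda\|u(v)-\tilde u(v)\|_1-\eta.$$
On the fiber, $(\tilde u,\varphi)$ takes values in $\operatorname{col}B(t)\times\mathbb R$, which has dimension at most $M+1$. Richter's theorem gives at most $M+1$ points $v_j$ and weights $\alpha_j\ge0$ with
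$$\langle\tilde u\rangle_t=\sum_j\alpha_j\tilde u(v_j),\qquad\langle\varphi\rangle_t=\sum_j\alpha_j\varphi(v_j).$$

Apply stable general position to $\xi=\sum_j\alpha_j\xi_{v_j}$:
$$\begin{aligned}\sum_j\alpha_jLu^\circ(v_j)\le\|\xi\|_\circ&\le\Lambda\Big\|\sum_j\alpha_ju(v_j)\Big\|_1+\eta\sum_j\alpha_j\\&\le\Lambda\|\langle\tilde u\rangle_t\|_1+\sum_j\alpha_j\big(\Lambda\|u(v_j)-\tilde u(v_j)\|_1+\eta\big).\end{aligned}$$
This says that $\langle\varphi\rangle_t\le\Lambda\|\langle\tilde u\rangle_t\|_1$. Expanding $\varphi$ and using the triangle inequality gives
$$\|\langle u^\circ\rangle_t\|_*\le\Lambda\|\langle u\rangle_t\|_1+2\Lambda\langle\|u-\tilde u\|_1\rangle_t+\eta.$$
Integrate over $t$ and take the infimum over $B,c$.

In the exact case, for almost every $t$ we have $u\in\operatorname{col}B(t)$ $\mu_t$-almost everywhere, and $\langle u\rangle_t=0$. Apply Richter's theorem to $(u,Lu^\circ)$. The resulting $\xi$ has $\|\xi\|_{tr}=0$, so $\|\xi\|_\circ=0$. Hence $L\langle u^\circ\rangle_t=0$. ∎

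**Lemma 5. Decoupling identifies the causal predictor.** *Every pair satisfies*
$$\mathbb E(\hat f-f)^2\le2\big(R(\hat f)-R(f)\big)+\mathsf{Inv}+\mathsf{Inv}^\circ.$$

**Proof.** Let $q_a=1-a-\hat f$. The function
$$(Y-\hat f)^2-q_a(Y-\hat f)=(Y-\hat f)(Y-1+a)$$
vanishes unless $Y=a$. The measures $e$ and $e^a$ coincide on $\{Y=a\}$, so it has the same expectation under both.

In $e^a$ we have $\mathbb E[Y\mid X]=f$, and the law of $(Z_{\sf inv},Y)$ is the same as in $e$. Thus $R^{e^a}(\hat f)=R^e(f)+\mathbb E_{e^a}(\hat f-f)^2$. Combining the two facts,
$$\mathbb E_{e^a}(\hat f-f)^2=R^e(\hat f)-R^e(f)+\mathbb E_{e^a}[q_a(Y-\hat f)]-\mathbb E_e[q_a(Y-\hat f)].$$

Sum over $a$ and average over $e$. The $q_a$ are functions of $\Phi$ with $|q_0|+|q_1|=1$, so the last two terms contribute at most $\mathsf{Inv}^\circ$ and $\mathsf{Inv}$ respectively. Finally, the input density $\sum_yf_yh_e(v,y)$ of $e$ is at most $\sum_ah_e(v,a)$, which is the sum of the input densities of $e^0$ and $e^1$. So the left side is at least $\mathbb E(\hat f-f)^2$. ∎

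**Proof of Theorem 4.** For the causal pair,
$$\xi_v(e)=f_0(z)f_1(z)\rho_e(z)\big(g_e(s\mid z,1)-g_e(s\mid z,0)\big).$$
This integrates to zero against $\mu(ds\mid z)$, so $\mathsf{Inv}=0$. Under Assumption 2, the second constraint of (3) holds with $B_{e,j}=f_0f_1\rho_e\beta_{e,j}/n$ and $c_j=\psi_j/\bar\rho$. The causal pair is therefore feasible.

By Lemmas 4 and 5, every feasible pair has $R(\hat f)\ge R(f)+\frac12\mathbb E(\hat f-f)^2$. This proves optimality of the causal pair and uniqueness of the predictor. The count of environments is Theorem 3 with $k=M+1$. ∎

**Proof of Theorem 6.** Lemmas 4 and 5 give
$$\mathbb E(\hat f-f)^2\le2\big(R(\hat f)-R(f)\big)+(\Lambda+1)\mathsf{Inv}+2\Lambda\mathsf{Res}_M+\eta,$$
which implies (5).

Now replace $\mathbb P$ by an estimate $\hat{\mathbb P}$ at total variation distance at most $\varepsilon$. The risk changes by at most $\varepsilon$. The vector measure $r\,d\mathbb P_X$ changes by at most $2\varepsilon$ in $\ell_1$ variation norm. Since $\mathsf{Inv}$ is the variation norm of its image under $\Phi$, it changes by at most $2\varepsilon$.

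The same bound holds for $\mathsf{Res}_M$. Let $p,\hat p$ be the two input densities relative to a common measure. Given $B,c$, use $\hat c=cp/\hat p$ where $\hat p>0$. Then
$$\int_{\hat p>0}\|\hat p\hat r-\hat pB\hat c\|_1\le\int\|pr-pBc\|_1+2\varepsilon,$$
and the argument is symmetric.

Thus $|\hat J-J|\le5\lambda\varepsilon$ for every pair. The causal pair has $J=R(f)+\lambda\varepsilon_M$. A pair with no larger $\hat J$ has $J\le R(f)+\lambda\varepsilon_M+10\lambda\varepsilon$, and (5) gives (6). ∎

### A.5 Proof of Theorem 5: exponential families

By Lemma 5, it suffices to show that every $\nu$-feasible pair has $\mathsf{Inv}^\circ=0$. All densities are positive, so all environments have the same null sets as $\mu$. Put
$$\ell_\theta(v,y)=\log\big(f_y(z)h_\theta(v,y)\big),\qquad m_{\theta,y}=\langle e^{\ell_\theta(\cdot,y)}\rangle_t.$$
The following argument applies to almost every fiber $t$.

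**Step 1: the fiber in the training environments.** Let $K_t(dv\mid c)$ be the pooled conditional law of the latent point given $\Phi=t$ and $c(X)=c$. Put $\nu_t=\int K_t(\cdot\mid c)\,\nu(dc)$. The image of $\nu_t$ under $c$ is $\nu$.

By conditions 1 and 2, the law of the latent point given $(t,y,e)$ is $e^{\phi_{e,y}\cdot c-A(\phi_{e,y})}\nu_t$. It is also $e^{\ell_e(\cdot,y)}\mu_t/m_{e,y}$. Hence $\nu_t=e^b\mu_t$ for some function $b$. On a set $F_t$ of full $\mu_t$-measure, there are then constants $a_{\theta,y}$ with
$$\ell_\theta(v,y)=b(v)+\phi_{\theta,y}\cdot c(v)+a_{\theta,y}\tag{7}$$
for both labels and all training values of $\theta$.

**Step 2: the fiber in all environments.** Since $\nu$ is not concentrated on a hyperplane, we can choose $v_0,\dots,v_M\in F_t$ with affinely independent $c(v_j)$. For every $\theta\in\Theta$, define $(\phi_{\theta,y},a_{\theta,y})$ by imposing (7) at these points. This agrees with Step 1 on the training environments.

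For $v\in F_t$, write $c(v)=\sum_j\beta_jc(v_j)$ with $\sum_j\beta_j=1$. Then (7) holds at $(v,y,\theta)$ exactly when
$$\log h_\theta(v,y)-\sum_j\beta_j\log h_\theta(v_j,y)=\kappa,$$
for a number $\kappa$ that does not depend on $\theta$. For each $y$, equations of this form have at most $(M+2)d+M+1<n$ parameters. By Lemma 3, (7) holds on $F_t$ for every $\theta$. Integrating its exponential gives
$$\log m_{\theta,y}=a_{\theta,y}+A(\phi_{\theta,y}).$$

**Step 3: invariance in all environments.** Invariance on the fiber means $(1-w(t))m_{\theta,1}=w(t)m_{\theta,0}$. It holds in training, so $0<w(t)<1$. By Step 2, it is equivalent to
$$a_{\theta,1}+A(\phi_{\theta,1})-a_{\theta,0}-A(\phi_{\theta,0})=\log\frac{w(t)}{1-w(t)}.$$
This equation is analytic in $\theta$, because $A$ is analytic. It depends smoothly on $w(t)$ and on the following data for each $j$: the point $\chi(v_j)$, the vector $c(v_j)$, and the two numbers $\log f_y(z_j)-b(v_j)$. In total these are at most $(M+1)(d+M+2)+1<n$ parameters. By Lemma 3, the equation holds for every $\theta$, including the decoupled environments. Hence $\langle u^\circ\rangle_t=0$.

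The families of equations to which we applied Lemma 3 depend only on $H_y$ and $\nu$. One null set therefore serves all pairs and all fibers. ∎

### A.6 Proof of Corollary 1 and the case of unbounded rank

Suppose $h_e$ is an affine function of independent variables $\omega_i$, each uniform on $[-1,1]$ or on $\{-1,1\}$. Then $\xi(e)=a_0+\sum_ia_i\omega_i$. Writing $\|\xi\|_2^2=\mathbb E_\Pi\,\xi(e)^2$, expansion gives
$$\|\xi\|_2^2\ge a_0^2+\tfrac13\sum_ia_i^2,\qquad\mathbb E_\Pi\,\xi(e)^4\le3\|\xi\|_2^4.$$
The Paley–Zygmund inequality yields $\Pi(|\xi(e)|\ge\|\xi\|_2/2)\ge3/16$. So a bound $D(\xi)\le K\|\xi\|_2$ with $K\ge1$ gives Assumption 4, with $\delta=3/16$ and $\tau=1/(2K)$.

**Example (2).** Write $\theta=0.85+0.05\omega$. A two-point functional involves at most four of the variables $\omega_i$. A decoupled environment is given by the same affine formula, evaluated at values $|\omega_i|\le15$. By Cauchy–Schwarz, $K=O(1)$. With uniform $\mu$, we have $H=2$ and $\mathcal N(\epsilon)\le2^{m+1}$.

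**The family of Theorem 2.** Write $\omega=2\sigma-1$. An $(M+1)$-point functional involves at most $2M(M+1)$ variables. Decoupling replaces $1+\sigma(z,s,y)$ by $(1+\sigma(z,s,a))f_y(z)/f_a(z)$, which corresponds to $|\omega_i|\le9$. So $K=O(M)$. With uniform $\mu$, we have $H=M+1$ and $\mathcal N(\epsilon)\le(M+1)2^m$.

In both cases $\varepsilon_M=0$, and Theorems 3 and 6 give the corollary. ∎

**Remark on unbounded rank.** Let the latent space be $[-1,1]^d$, with $o\ge1$ spurious coordinates. Suppose
$$h_e(v,y)=\bar h(v,y)+\sum_i\omega_{i,y}\varphi_i(v),\qquad\bar h(\cdot,1)-\bar h(\cdot,0)=\sum_i\beta_i\varphi_i,$$
where $\sum_i\|\varphi_i\|_\infty<\infty$, $\|\beta\|_2<\infty$, and the $\omega_{i,y}$ are as above. Suppose all realizations are valid environments and are uniformly Lipschitz in $\ell_\infty$. Suppose also that they extend holomorphically in $s$, with a uniform bound, to a fixed complex neighborhood of $[-1,1]^o$.

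For a functional $\xi$, let $a_{i,y}=\sum_j\gamma_{j,y}\varphi_i(v_j)$. The means of $\xi(e^a)$ and $\xi(e)$ differ by
$$\Big|\sum_i\beta_ia_{i,1-a}\Big|\le\sqrt3\,\|\beta\|_2\|\xi\|_2.$$
The centered part of $\xi(e^a)$ is $\sum_i\omega_{i,a}(a_{i,0}+a_{i,1})$, which is sub-Gaussian with variance proxy at most $6\|\xi\|_2^2$. Hence $K=O(1+\|\beta\|_2)$ for every $k$.

Truncate the Chebyshev expansion in $s$ at degree $q$ in each coordinate. This gives $M=(q+1)^o$ and $\varepsilon_M=O(e^{-c_1q})$ for some $c_1>0$. Take $\lambda=\Lambda$ and $q$ of order $\log(\Lambda/\eta)$. By Theorems 3 and 6,
$$n=O\Big(d\,\log^{o+1}\frac{2+\|\beta\|_2}\eta\Big)$$
environments suffice, with probability $0.99$, for every pair with $J$ no larger than that of the causal pair to have squared error $O(\eta)$. The constants depend on $o$ and on the regularity bounds.

### A.7 Related works

**Invariance with linear mixing or observed causes.** Arjovsky et al. (2019) and Ahuja et al. (2021) are our starting points. Chen et al. (2021) and Wang et al. (2022) reduce the number of environments in linearly mixed Gaussian models. Gu et al. (2024) allow non-parametric mechanisms, but they select among observed covariates and so do not face an unknown mixing.

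**Non-linear IRM.** Rosenfeld et al. (2021) construct near-optimal non-linear IRM solutions that fail on test data far from the training environments. Theorem 1 concerns exact solutions, bounded density ratios and exponentially many environments, and it includes IB-IRM. Kamath et al. (2021) show that two generic environments capture the invariances of an analytic family on a finite space. Their setting has finitely many possible fibers, whereas ours allows continuous latents and approximate constraints.

**Identification under non-linear mixing.** The closest positive result is that of Lu et al. (2021). They model all latents jointly by an exponential family given the label and environment, and need more label–environment pairs than sufficient statistics. Theorem 5 counts only the statistics of the spurious features at a fixed value of $z$, and Theorem 4 uses no exponential family. Ng et al. (2026) identify latent causal models with structured noise. Ahuja et al. (2024) use invariance of latent marginals or supports. Eastwood et al. (2023) use independence of stable and unstable features given the label to adapt a stable predictor. We identify the predictor only, and not the individual latent variables.

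**Discarded information and low rank.** Johansson et al. (2019) pointed out that information lost by a non-invertible representation can invalidate domain adaptation guarantees. Piratla et al. (2020) use a low-rank domain-specific component in a linear head. Our constraint is imposed separately on each fiber, with a basis that varies with the representation. This locality is what keeps $M=1$ in example (2).

**Proof techniques.** Lemma 3 is the finite witness argument of Sontag (2002) and Amir et al. (2023), who also apply it to finitely supported measures. The second part of Theorem 3 follows the small-ball method (Koltchinskii and Mendelson, 2015). Lemma 2 is a soft-covering estimate in the tradition of Wyner (1975). To our knowledge, the residual bottleneck, the transfer and decoupling arguments of Lemmas 4 and 5, and the two lower bounds are new.
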